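# Quantization *vs* Organization with Weak Links: the Minimum of the Planar Kohonen Potential

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the Kohonen S.O.M. on a square grid of $n$ units, with stimuli having a Riemann integrable density on $[0,1]^2$. Each unit is linked to its 4 or 8 neighbors with a strength that is small but independent of $n$. We compute in closed form the asymptotic minimum of the extended distortion over all weight vectors. Asymptotic minimizers are organized at all but $o(n)$ units. Locally they form a rhombic lattice which is neither square nor hexagonal, and their defect of quantization is explicit. For uniform stimuli and large $n$, the minimizers are nevertheless torn: of the order of $\sqrt n$ links have macroscopic length. We also obtain an arc of the exact trade-off curve between the distortion and the usual, full strength, 8-neighbor potential.

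## Introduction

The weights of a Kohonen S.O.M. should quantize the stimuli, and they should also reproduce the neighborhood structure of the units. Fort and Pagès [9] proposed to measure the first quality by the distortion $V_0(x)=\int\min_i|x_i-\omega|^2\mu(d\omega)$, and the second one by the potential

$$V_\sigma(x)=\sum_{i,j\in I}\sigma(i,j)\int_{C_j(x)}|x_i-\omega|^2\,\mu(d\omega).$$

Here $x=(x_i)_{i\in I}$ is the family of weights, $C_j(x)$ are its Voronoï cells, $\sigma$ is the neighborhood function and $\mu$ is the law of the stimuli. Their note leaves three questions in dimension 2.

1. What is the minimum of $V_\sigma$?
2. Are the minimizers organized? This is taken as a postulate in [9].
3. How much quantization does organization cost? The figure of 4% in [9] assumes that the map is the square grid.

Without neighbors, the first question is settled by Fejes Tóth's hexagon theorem (see [8], [12]), whose stability is known (see [13]). The hexagonal lattice remains optimal under certain penalties on the cell masses (see [3], [4]). With neighbors, the minimizers of $V_\sigma$ can be consistently estimated from data, and they generally differ from the equilibria of the algorithm (see [7], [17] and the survey [5]). We know of no earlier determination of the minimum or of the minimizers for a planar grid with nearest neighbor links.

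We answer the three questions for the minimizers of $V_\sigma$ when the links are weak, as they are at the end of training. Their strength is any positive number below an absolute constant, and it stays fixed as $n\to\infty$. The postulate then holds locally, but it fails globally, even for uniform stimuli.

Like other crystallization proofs (see [18], [2], [4]), ours first counts defects and then estimates the elastic energy of the rest. The new difficulty is that the labelling of the weights is unknown as well. Infinitely many labellings have the same energy to first order in the link strength, and they have to be separated at second order.

**Setting.** Let $I=\{1,\dots,p\}^2$, $n=p^2$ and $x\in(\mathbb R^2)^I$. An interior unit has four *side* neighbors and four *diagonal* neighbors. We take $\sigma(j,j)=1$, $\sigma=\varepsilon$ on side neighbors, $\sigma=\kappa\varepsilon$ on diagonal neighbors, and $\sigma=0$ otherwise, where $0\le\kappa\le1$. Thus $\kappa=0$ gives 4 neighbors, $\kappa=1$ gives 8 neighbors, and $\kappa=\varepsilon$ gives a truncated Gaussian. Set

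$$\Sigma=1+(4+4\kappa)\varepsilon,\qquad \lambda=\varepsilon/\Sigma,\qquad M=4+8\kappa,\qquad t=6M\lambda .$$

The law $\mu$ has a Riemann integrable density $f$ on $[0,1]^2$, and $Z=\int\sqrt f$. We also use the energy of Luttrell [16] and Heskes [14],

$$H_\sigma(x)=\Sigma\int\min_jP_j\,d\mu\ \le\ V_\sigma(x),\qquad P_j(\omega)=\frac1\Sigma\sum_i\sigma(i,j)|x_i-\omega|^2 .$$

Our lower bounds hold for $H_\sigma$ and our constructions have distinct weights. So it does not matter how the Voronoï cells of equal weights are defined.

## 1 The minimum of the potential and the defect of quantization

Set

$$q(t)=\frac{(5+t)\sqrt{1+2t}}{18\sqrt3},\qquad \gamma(t)=\frac{5+5t-t^2}{18\sqrt{3(1+2t)}},\qquad u(t)=\frac{1-t}{2+t},$$

and $g=q(0)=\gamma(0)=5/(18\sqrt3)$. Recall that $n\min V_0\to gZ^2$ (see [12]).

**Theorem 1** *There is an absolute constant $\varepsilon_0>0$ such that the following holds for $0<\varepsilon<\varepsilon_0$.*

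*(a) Both $n\inf V_\sigma$ and $n\inf H_\sigma$ converge to $\Sigma\,q(t)Z^2$. When $f=1$ the error is $O(n^{-1/2})$.*

*Call $(x^{(p)})$ a minimizing sequence if $nH_\sigma(x^{(p)})$ has this limit, which is the case whenever $nV_\sigma(x^{(p)})$ has it. For every minimizing sequence:*

*(b) $nV_0(x^{(p)})\to\gamma(t)Z^2$. The relative defect of quantization therefore tends to $\gamma(t)/g-1=\frac3{10}t^2+O(t^3)$, which is positive and independent of $f$.*

*(c) The empirical measure of the weights converges weakly to $Z^{-1}\sqrt f\,d\omega$.*

This has a consequence for the 8-neighbor potential of [9], which corresponds to $\varepsilon=\kappa=1$. We denote it by $V_8$. Let $t_0=72\varepsilon_0/(1+8\varepsilon_0)$.

**Corollary 2** *Let $0\le t<t_0$. Among all sequences with $\limsup nV_0(x^{(p)})\le\gamma(t)Z^2$, the least value of $\liminf nV_8(x^{(p)})$ is*

$$\Big(9\gamma(t)+\frac{12(2+t)}{\sqrt{3(1+2t)}}\Big)Z^2 .$$

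*For $t=0$ this is $\frac{53}{2\sqrt3}Z^2$, whereas $\limsup n\inf V_8\le\frac{27}2Z^2$. Hence an asymptotically optimal quantizer, however it is labelled, asymptotically exceeds $\inf V_8$ by more than 13%. Conversely, the asymptotic minimizers of $V_8$ have a defect of quantization bounded below by a positive absolute constant.*

The constant $27/2$ is that of the square lattice, see (3) below. It differs from the leading coefficient printed in [9].

## 2 About the organization of the minimizers

Let $\mathcal A(u)$ be the set of $2\times2$ matrices of determinant $\pm1$ whose columns have equal lengths and make an angle of cosine $\pm u$. The lattice $A\mathbb Z^2$, $A\in\mathcal A(u)$, is square for $u=0$, hexagonal for $u=1/2$, and rhombic in between.

An interior unit $j$ is called **$\eta$-organized at scale $h>0$** if both of the following hold.

- Its Voronoï cell in $\mathbb R^2$ is a hexagon, and the six contiguous cells belong to its four side neighbors and to two opposite diagonal neighbors.
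- For some $A\in\mathcal A(u(t))$, one has $|x_{j+e}-x_j-hAe|\le\eta h$ for all $e\in\{-1,0,1\}^2$.

The first condition is a local form of the topology preservation of [10] and [19].

**Theorem 3** *Let $0<\varepsilon<\varepsilon_0$ and $\eta>0$. Along every minimizing sequence, the proportion of units which are $\eta$-organized at some scale tends to 1.*

**Theorem 4** *Let $0<\varepsilon<\varepsilon_0$, $f=1$ and $B,\eta>0$. There are $c,C>0$, independent of $p$, such that for large $p$ every $x$ with*

$$nH_\sigma(x)\le\Sigma\,q(t)+B/\sqrt n$$

*has the following properties.*

*(a) All but at most $C\sqrt n$ units are $\eta$-organized at scale $1/p$.*

*(b) At least $c\sqrt n$ pairs of side neighbors satisfy $|x_i-x_j|\ge c$.*

By Theorem 1(a), the hypothesis covers every $x$ within $n^{-3/2}$ of the infimum of $V_\sigma$ or of $H_\sigma$, and in particular every absolute minimizer. Since $V_0\le H_\sigma\to0$, the weights become dense in the square. So the cells of a pair as in (b) have no contact in $[0,1]^2$, and large minimizers are never globally organized in the sense of [10].

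## 3 Lattice maps

We take $\varepsilon_0$ so small that $t\le1/2$ for $\varepsilon<\varepsilon_0$. We write $q,\gamma$ for $q(t),\gamma(t)$, and $|E|$ for the area of a set $E$.

The perpendiculars from its circumcenter to its sides cut an acute triangle $T$ into three kites $T_v$, one at each vertex $v$. Set $F(T)=\sum_v\int_{T_v}|\omega-v|^2d\omega$.

Let $c_1,c_2,c_3$ be the cotangents of the angles. The side opposite the first angle has squared length $\ell_1^2=2|T|(c_2+c_3)$, and the two half-kites along it contribute $\ell_1^4c_1(3+c_1^2)/96$. Summing and using $c_1c_2+c_2c_3+c_3c_1=1$ gives

$$F(T)=\tfrac16|T|^2(c_1+c_2+c_3+c_1c_2c_3).$$

If one angle has cosine $u$ and its two sides have ratio $e^r$, this reads

$$2F(T)=4|T|^2\Big[G(u)+\frac{(1-2u^2)(\cosh r-1)}{6(1-u^2)^{3/2}}\Big],\tag{1}$$

where

$$G(u)=\frac{1-2u^2+u^3}{6(1-u^2)^{3/2}},\qquad G'(u)=\frac{u}{6(1-u^2)^{3/2}}\cdot\frac{2u-1}{1+u}.\tag{2}$$

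Consider the lattice map $x_j=Aj$, with $A\in\mathcal A(u)$ and $0\le u\le1/2$. Its cells are centrally symmetric, with area 1 and second moment $G(u)$. Hence

$$\int_{C_j(x)}P_j\,d\omega=G(u)+\frac{\lambda M}{\sqrt{1-u^2}}.\tag{3}$$

By (2), the derivative of (3) in $u$ has the sign of $t+(2u-1)/(1+u)$. For $t\le1$ the minimum is therefore at $u(t)$, and substitution gives

$$G(u(t))=\gamma,\qquad \bar S:=\frac M{\sqrt{1-u(t)^2}}=\frac{M(2+t)}{\sqrt{3(1+2t)}},\qquad q=\gamma+\lambda\bar S .$$

Note that $\gamma-g=O(\lambda^2)$.

Let $\ell=(4/3)^{1/4}$ be the side of the equilateral triangle of area $1/2$. Let $\delta_T$ be the largest deviation from $\ell$ of a side length of $T$, and set

$$\phi(T)=F(T)-2g|T|+g/2 .$$

A *diamond* $Q$ is a quadrilateral made of two triangles $T,T'$ glued along a side. It is described by five lengths. Let $Q_t$ be the rhombus of area 1 whose acute angle has cosine $u(t)$, cut along its short diagonal. Let $d(Q)$ be the largest difference between corresponding lengths of $Q$ and $Q_t$. Finally set

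$$s(Q)=\sum(\text{sides})^2+2\kappa\sum(\text{diagonals})^2,\qquad w(Q)=s(Q)-\bar S|Q|-\frac{\gamma-g}\lambda(2|Q|-1).$$

**Lemma 5** *There is an absolute $c>0$ such that, whenever $\delta_T,\delta_{T'},\lambda\le c$,*

*(a) $\phi(T)\ge c\,\delta_T^2$;*

*(b) $\phi(T)+\phi(T')+\lambda w(Q)\ge c\,d(Q)^2$.*

*Proof.* We have $2\phi=g(2|T|-1)^2+(2F-4g|T|^2)$, with $G(1/2)=g$, $G'(1/2)=0$ and $G''(1/2)>0$. By (1), $\phi$ has a nondegenerate local minimum, equal to 0, at the equilateral triangle of side $\ell$. This gives (a).

Let $W$ be the left side of (b), as a function of the five lengths. It is $O(\lambda)$-close in $C^2$ to $\phi(T)+\phi(T')$. So it is uniformly convex on a fixed neighborhood of $(\ell,\dots,\ell)$, which contains $Q_t$ for small $\lambda$.

On the rhombus of area $\alpha$ and cosine $u$,

$$W=\alpha^2G(u)-2\gamma\alpha+\gamma+\lambda\alpha\big(M/\sqrt{1-u^2}-\bar S\big).$$

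This vanishes together with its two partial derivatives at $(\alpha,u)=(1,u(t))$. By symmetry, the derivatives of $W$ with respect to the four outer sides are equal at $Q_t$. Hence the whole gradient vanishes there, and (b) follows. ∎

The upper bound rests on the fact that a long link costs almost nothing when the cells at both its ends are almost empty.

**Lemma 6** *Let $0\le u\le1/2$. Cut $[0,1]^2$ into finitely many squares $D_k$, choose $f_k>0$ with $f\le f_k$ on $D_k$, and set $Z'=\sum|D_k|\sqrt{f_k}$. For large $p$ there is an $x$ with distinct weights such that, for all $\varepsilon,\kappa\in[0,1]$,*

$$nV_\sigma(x)\le\Big(\Sigma\,G(u)+\frac{\varepsilon M}{\sqrt{1-u^2}}\Big)Z'^2+O(1/p).$$

*Proof.* Let $h_k^2=Z'/\sqrt{f_k}$ and $A\in\mathcal A(u)$. The squares $h_k^{-1}D_k$ have total area 1, as has $A[0,1]^2$. By the Bolyai–Gerwien dissection theorem, $[0,1]^2$ can be cut into finitely many triangles $\Delta$, with affine maps $\xi_\Delta$, such that the images $\xi_\Delta(\Delta)$ tile the squares $D_k$. The linear part of $\xi_\Delta$ lies in $h_k\mathcal A(u)$ when the image lies in $D_k$.

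Call $j$ *live* if the disc of center $j/p$ and radius $2/p$ lies in some $\Delta$, and then set $x_j=\xi_\Delta(j/p)$. There remain $O(p)$ *dead* units. Attach each dead unit $i$ to the nearest pair $\{(2a,b),(2a+1,b)\}$ of live units in a triangle containing $i/p$. This pair is at grid distance $O(1)$ from $i$.

In each pair so used, move one weight towards the other until their distance is $p^{-4}$. Place the attached dead units at distinct points strictly between them. Their cells lie in a strip of width $p^{-4}$, so all dead cells together contribute $O(p^{-3})$ to $V_\sigma$.

Every stimulus is within $O(1/p)$ of a live weight, and every live weight is within $O(1/p)$ of the weights of its eight neighbors. So $P_j=O(p^{-2})$ on each live cell. Outside a band of area $O(1/p)$ around the edges of the tiling, the cells and their neighborhoods are those of a lattice map of scale $h_k/p$. We conclude by (3), since $\sum f_k|D_k|h_k^2=Z'^2$. ∎

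## 4 A local inequality

Given a scale, let $\rho_j$ be the least $\eta\le1$ for which $j$ is $\eta$-organized at that scale, and $\rho_j=1$ if there is none.

**Proposition 7** *There are absolute constants $\varepsilon_0,c,C>0$ with the following property. For $0<\varepsilon<\varepsilon_0$, every open square $D$ of side $L\ge10$ and every $x\in(\mathbb R^2)^I$,*

$$\int_D\min_jP_j\,d\omega+q\,\#\{j:x_j\in D\}\ \ge\ 2q|D|+c\lambda^2\sum_{j:\,x_j\in D}\rho_j^2-C(L+p),$$

*where $\rho_j$ is taken at scale 1.*

*Proof.* We choose in this order a small $\delta$, a large $K$, and $\varepsilon_0\le\delta$. The constants $c,C$ depend on none of $\kappa,\delta,K,\lambda$, except as shown by a subscript.

**Step 1. Recentering.** For an interior unit $j$ and each of its eight neighbors $i$, put $\kappa_{ij}=\sigma(i,j)/\varepsilon$. Define

$$b_j=\sum_i\kappa_{ij}(x_i-x_j),\qquad S_j(x)=\sum_i\kappa_{ij}|x_i-x_j|^2 .$$

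Then $|b_j|^2\le8S_j(x)$ and

$$P_j(\omega)=|\omega-x_j|^2-2\lambda\,b_j\cdot(\omega-x_j)+\lambda S_j(x).$$

We define points $z_j$ and heights $v_j$ as follows.

- If $S_j(x)\le256$, set $z_j=x_j+\lambda b_j$ and $v_j=\lambda S_j(x)-\lambda^2|b_j|^2$. Then $P_j=|\omega-z_j|^2+v_j$.
- If $S_j(x)>256$, set $z_j=x_j$ and $v_j=64\lambda$. Since $2|b_j||\omega-x_j|\le S_j(x)/2+16|\omega-x_j|^2$, we get $P_j\ge(1-16\lambda)|\omega-z_j|^2+128\lambda$.
- If $j$ is on the border of $I$, set $z_j=x_j$. Then $P_j\ge(1-8\lambda)|\omega-z_j|^2$.

In all cases $|z_j-x_j|\le46\lambda$ and $P_j\ge(1-16\lambda)|\omega-z_j|^2$. For interior units, $0\le v_j\le256\lambda$ and

$$P_j(\omega)\ge|\omega-z_j|^2+v_j\quad\text{when }|\omega-z_j|\le2.\tag{4}$$

We localize by adding points near $\partial D$, as in the proof of Zador's theorem (see [12]). Let $D^{(r)}$ be the set of points of $D$ at distance at least $r$ from $\partial D$. The *sites* are the $z_j\in D^{(1)}$, counted with multiplicity, together with at most $4L$ extra points on $\partial D^{(2)}$ with gaps at most 1. We denote the extra sites by $z_j$ too. A unit which is a site has $x_j\in D$.

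Let $\Omega_j$ be the Voronoï cells of the sites in $D$. Among equal sites, one receives the cell and the others receive $\emptyset$. Put

$$m_j=|\Omega_j|,\qquad J_j=\int_{\Omega_j}|\omega-z_j|^2d\omega,\qquad\Psi=\min_iP_i+16\cdot\mathbf 1_{D\setminus D^{(2)}}.$$

A point of $D^{(2)}$ is closer to some extra site than to any $z_i\notin D^{(1)}$. Any other point of $D$ is within distance 4 of an extra site. So $\Psi\ge(1-16\lambda)|\omega-z_j|^2$ on $\Omega_j$. Set

$$Y_j=J_j-2gm_j+g,\qquad X_j=\int_{\Omega_j}\Psi-J_j-(q-g)(2m_j-1).$$

Then

$$X_j\ge-C\lambda(1+m_j+J_j),\tag{5}$$

and $\sum(X_j+Y_j)=\int_D\Psi-2q|D|+q\,\#\{\text{sites}\}$.

A unit with $x_j\in D$ which is not a site adds $q\ge c\lambda^2\rho_j^2$ to the left side of the proposition. It therefore suffices to prove

$$\sum_{\text{sites}}(X_j+Y_j)\ge c\lambda^2\sum_{\text{units that are sites}}\rho_j^2-C(L+p).\tag{6}$$

**Step 2. Defects of the tessellation.** We use two classical facts (see [8], [13]).

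- A convex polygon of area $m$ with at most $k$ sides has, about any point, a second moment at least $g_km^2$, where $g_k=\frac1{2k}\big(\frac13\tan\frac\pi k+\cot\frac\pi k\big)$. Equality holds only for the regular $k$-gon centered at that point. Also $g_k\ge1/(2\pi)$.
- When a square is cut into convex polygons, their mean number of sides is at most 6.

If $\Omega_j$ has $k_j$ sides, put $\Phi_j=Y_j+(k_j-6)/1000$. If it is empty, put $\Phi_j=Y_j=g$. Then $\sum Y_j\ge\sum\Phi_j$. For a nonempty cell, minimizing over $m_j$ gives $Y_j\ge g-g^2/g_{k_j}$, and the following bounds hold.

| $k$ | 3 | 4 | 5 | 6 | 7 | $\ge8$ |
|---|---|---|---|---|---|---|
| $1000\,(g-g^2/g_k)$ | $>26$ | $>6$ | $>1.4$ | $0$ | $>-0.6$ | $>-1.3$ |

So $\Phi_j\ge0$, and $\Phi_j$ is bounded away from 0 unless $k_j=6$.

Call a site *good* if it is an interior unit and its cell is a hexagon whose vertices are within $\delta$ of those of a regular hexagon of area 1 centered at $z_j$. The other sites are *bad*. Put $\Theta=\sum_{\text{bad}}(1+m_j+J_j)$.

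There is $c_\delta\in(0,1/2)$ such that $\Phi_j\ge2c_\delta(1+m_j+J_j)$ whenever the cell fails the shape condition. For large $J_j$ this follows from $m_j^2\le2\pi J_j$. For bounded $J_j$ it follows by compactness: if $\Phi_j\to0$, then $k_j=6$ and $m_j\to1$, the cells stay bounded about their sites, and every limit is a case of equality. There are at most $4L+4p$ extra sites and border units, so

$$\sum_jY_j\ge\sum_{\text{good}}Y_j+2c_\delta\Theta-C(L+p),\qquad Y_j\ge0\text{ at good sites}.\tag{7}$$

Consider a site at distance more than 10 from all bad sites. The cells around it are almost regular hexagons, and the two sites across an edge are mirror images. Hence the sites within distance 3 of it are $C\delta$-close to distinct points of a hexagonal lattice of mesh $\ell$. It has six *adjacent* sites, which form with it six Delaunay triangles with $\delta_T\le C\delta$. Its cell is the union of the six corresponding kites. Thus

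$$Y_j=\sum_{T\ni j}y(T,j),\qquad y(T,j)=\int_{T_{z_j}}\big(|\omega-z_j|^2-2g\big)d\omega+\frac g6 .$$

Moreover $\sum_{j\in T}y(T,j)=\phi(T)$. Also $|y(T,j)|\le C\delta_T$, because $y$ vanishes when $\delta_T=0$.

We now pass from cells to triangles with a logarithmic cutoff. Let $r_j$ be the distance from $z_j$ to the bad sites. Put $\psi_j=0$ if $r_j\le20$, $\psi_j=1$ if $r_j\ge K$, and $\psi_j=\log(r_j/20)/\log(K/20)$ in between. A site with $r_j\ge K$ is called *deep*, and so is a triangle with three deep vertices.

Let $\psi_T$ and $o_T$ be the maximum and the oscillation of $\psi$ on the vertices of $T$. If $\psi_T>0$, Lemma 5(a) gives

$$\sum_{j\in T}\psi_j^2\,y(T,j)\ge c\,\psi_T^2\delta_T^2-C\psi_T\,o_T\,\delta_T\ge-C\,o_T^2 .$$

A triangle with $o_T\ne0$ is at a distance $r\in[18,K]$ from its nearest bad site, and $o_T\le C/(r\log(K/20))$. Summing around each bad site gives $\sum o_T^2\le C\Theta/\log(K/20)$. We bound $\sum_{\text{good}}Y_j$ below by $\sum\psi_j^2Y_j$ in (7). For $K$ large in terms of $\delta$, we obtain

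$$\sum_jY_j\ge\sum_{T\text{ deep}}\phi(T)+c_\delta\Theta-C(L+p).\tag{8}$$

**Step 3. Defects of the labelling.** Let $j$ be deep and $\omega\in\Omega_j$, so that $|\omega-z_j|\le\ell/\sqrt3+C\delta$. A unit $i\ne j$ which is not adjacent to $j$ has $|z_i-z_j|\ge\sqrt3\,\ell-C\delta$. Since $\ell^2>1$, it satisfies $P_i(\omega)\ge|\omega-z_j|^2+1$.

For $j$ and its adjacent sites, (4) applies. Let $\tau_j$ be the maximum of $|v_i-v_j|$ over the adjacent sites $i$. Then $\Psi$ falls below $|\omega-z_j|^2+v_j$ by at most $\tau_j$, and only within distance $C\tau_j$ of $\partial\Omega_j$. Hence

$$X_j\ge m_jv_j-(q-g)(2m_j-1)-C\tau_j^2 .\tag{9}$$

As $q-g=\lambda M\ell^2+O(\lambda^2)$ and $\lambda\le\delta$, this gives $X_j\ge v_j-\lambda M\ell^2-C\lambda\delta$.

Let $\nu_j$ be the sum of $\kappa_{ij}$ over the neighbors $i$ which are not adjacent to $j$. There are at least two of them, so $\nu_j\ge2\kappa$. The distance estimates above give

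$$S_j(x)\ge M\ell^2+2\ell^2(\nu_j-2\kappa)-C\delta .$$

Call a deep site *tight* if $S_j(x)\le M\ell^2+1/2$, and *loose* otherwise. Since $M\ell^2<14$, a loose site has $X_j\ge\lambda/4$. A tight site has $X_j\ge-C\lambda\delta$ and $\nu_j<2\kappa+1/4$.

*If $j$ and its six adjacent sites are tight, then the four side neighbors of $j$ are adjacent to $j$.* For $\kappa\le1/2$ this holds because a non-adjacent side neighbor would give $\nu_j\ge1+\kappa\ge2\kappa+1/2$.

For $\kappa>1/2$, a tight site has $\nu_j<3\kappa$, so all its six adjacent sites are neighbors of it. Apply this to $j$ and to these six sites. They form a cycle of length 6 among the eight neighbors of $j$, in which consecutive units are neighbors of each other. In such a cycle a diagonal unit lies between the two side units next to it. Three diagonal units would therefore bring in all four side units, which makes seven. So there are at most two diagonal units, and all four side units occur, as claimed.

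Call a site *regular* if all sites within distance 20 of it, including itself, are tight. Let $R$ be the set of regular sites, and $N$ the number of the other sites. Each of the latter is bad, or within 20 of a loose site, or within $K+20$ of a bad one. Good cells are disjoint, with bounded diameter and area close to 1. So $N\le C\,\#\{\text{loose}\}+C_K\Theta$, and at most $C_K\Theta$ sites are not deep. Using (5) for these, we get for small $\delta$

$$\sum_{j\notin R}X_j\ \ge\ \frac\lambda4\#\{\text{loose}\}-C\lambda\delta N-C_K\lambda\Theta\ \ge\ c\lambda N-C_K\lambda\Theta .\tag{10}$$

**Step 4. The regular part.** Every unit reached from $R$ in at most ten side steps is tight and is adjacent to its side neighbors. All the units met in this step and the next are of this kind. For them $z_j=x_j+\lambda b_j$ and $|b_j|\le C$.

A 4-cycle of the hexagonal lattice bounds two triangles. So $z$ maps each elementary square of the grid onto a diamond $Q$ made of two Delaunay triangles, with $d(Q)\le C\delta$. Three corners determine a square, so distinct squares use distinct triangles.

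Consecutive diamonds at $j$ share an edge. The four of them therefore go exactly once around $z_j$ and use its six triangles. Two have an obtuse corner at $j$ and two have an acute corner.

Let $d_j$ be the largest $d(Q)$ among these four diamonds. Let $\beta_j$ be the largest $|b_i|$ among $j$ and its eight neighbors. We claim that

$$\rho_j\le C(d_j+\beta_j)\qquad(j\in R).\tag{11}$$

Suppose first that the two obtuse corners are consecutive, so that the labelling has a kink at $j$. Up to a rotation and an error $C\delta$, the side links point in the directions $0°,120°,240°,300°$, and each diagonal link is the sum of two consecutive side links. Then $|b_j|\ge(1+2\kappa)\ell-C\delta\ge1$, and (11) holds.

Otherwise the corners alternate. Then $z_{j+e}-z_j=Ae+O(d_j)$ for some $A\in\mathcal A(u(t))$ and all $e\in\{-1,0,1\}^2$. Passing from $z$ to $x$ adds an error at most $2\lambda\beta_j$. It moves every point by $O(\lambda)$, so it does not change the six contiguous cells. This proves (11).

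For a corner $j$ of $Q$, let $m(Q,j)$ be the area of $\Omega_j\cap Q$, which consists of one or two kites. Let $s(Q,j)$ be half the sum of the two squared sides at $j$, plus $\kappa$ times the squared diagonal at $j$. Summed over the four corners of $Q$, these give $|Q|$ and $s(Q)$. Summed over the four diamonds at $j$, they give $m_j$ and $S_j(z)$.

Let $m^*,s^*$ be their values at a corner of $Q_t$ of the same type, acute or obtuse. Both kinds of sum involve two corners of each type, so in both the starred values add up to $1$ and $\bar S$. In particular

$$|m_j-1|+|S_j(z)-\bar S|\le Cd_j.\tag{12}$$

Put $w_j=S_j(z)-\bar Sm_j-\frac{\gamma-g}\lambda(2m_j-1)$. The corner quantity

$$\big(s(Q,j)-s^*\big)-\Big(\bar S+2\,\frac{\gamma-g}\lambda\Big)\big(m(Q,j)-m^*\big)-\frac{\gamma-g}{4\lambda}$$

is $O(\delta)$, and its two sums are $w(Q)$ and $w_j$. Let $\mathcal Q$ be the set of diamonds with four regular corners. It follows that

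$$\sum_{j\in R}w_j\ge\sum_{Q\in\mathcal Q}w(Q)-C\delta N.\tag{13}$$

**Step 5. The cost of a kink.** Nothing so far penalizes the kinks. Their cost appears on expanding $S_j(x+\lambda b)$, which gives the identity

$$v_j-\lambda S_j(z)=3\lambda^2|b_j|^2-2\lambda^2\sum_i\kappa_{ij}(x_i-x_j)\cdot(b_i+b_j)-\lambda^3S_j(b).\tag{14}$$

Set $\mathcal D=\sum_{Q\in\mathcal Q}d(Q)^2$ and $\mathcal B=\sum_{j\in R}|b_j|^2$. Summing over $R$ and its neighbors, we have

$$\sum d_j^2\le C(\mathcal D+\delta^2N),\qquad\sum\beta_j^2\le C(\mathcal B+N).\tag{15}$$

The middle term of (14) is antisymmetric in $(i,j)$. In the sum over $R$ it survives only on the $O(N)$ links leaving $R$. So

$$\sum_{j\in R}\big(v_j-\lambda S_j(z)\big)\ge(3-C\lambda)\lambda^2\mathcal B-C\lambda^2N.\tag{16}$$

Since $q=\gamma+\lambda\bar S$, inequality (9) can be written

$$X_j\ge\lambda w_j+\big(v_j-\lambda S_j(z)\big)+(m_j-1)(v_j-\lambda\bar S)-C\tau_j^2 .$$

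By (12) and (14), $|v_i-\lambda\bar S|\le C(\lambda d_i+\lambda^2\beta_i)$ on $R$ and its neighbors. The sites adjacent to $j\in R$ are among its neighbors, so this also bounds $\tau_j$. Use $2\lambda^2d_j\beta_j\le\lambda d_j^2+\lambda^3\beta_j^2$ and (15). The last two terms then sum over $R$ to at least $-C(\lambda\mathcal D+\lambda^3\mathcal B+\lambda\delta N)$. With (13) and (16), this gives

$$\sum_{j\in R}X_j\ge\lambda\sum_{Q\in\mathcal Q}w(Q)+2\lambda^2\mathcal B-C\lambda\mathcal D-C\lambda\delta N.\tag{17}$$

Now add (8), (10) and (17). The triangles of the diamonds in $\mathcal Q$ are deep and distinct, and the other deep triangles have $\phi\ge0$. Lemma 5(b) gives

$$\sum(X_j+Y_j)\ge(c-C\lambda)\mathcal D+2\lambda^2\mathcal B+(c-C\delta)\lambda N+(c_\delta-C_K\lambda)\Theta-C(L+p).$$

Fix $\delta$ small, then $K$ as in Step 2, then $\varepsilon_0$ small. The right side is at least $\lambda^2(\mathcal D+\mathcal B+N)-C(L+p)$. By (11) and (15), this proves (6). ∎

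## 5 From the local inequality to the whole map

Cut $[0,1]^2$ into finitely many equal open squares $D_k$. Put $f_k=\inf_{D_k}f$ and $Z'=\sum|D_k|\sqrt{f_k}$. When $f_k>0$, let $h_k^2=Z/(n\sqrt{f_k})$, and take $\rho_j$ at scale $h_k$ for $x_j\in D_k$. Put $\rho_j=1$ for all remaining units.

Apply Proposition 7 to $x/h_k$ and $D_k/h_k$, multiply by $f_kh_k^4=Z^2/n^2$, and sum over $k$. The remaining units are counted in no square, so each of them leaves a surplus $q$. We get, uniformly in $x$,

$$\frac{nH_\sigma(x)}{\Sigma Z^2}\ \ge\ q\Big(\frac{2Z'}Z-1\Big)+\frac{c\lambda^2}n\sum_{j\in I}\rho_j^2-O(1/p).\tag{18}$$

**Proof of Theorems 1(a), 3 and 4(a).** As the partition is refined, $Z'\to Z$, both here and in Lemma 6. So (18) and Lemma 6 with $u=u(t)$ give the limit in Theorem 1(a). Along a minimizing sequence, (18) gives

$$\limsup\frac1n\#\{j:\rho_j\ge\eta\}\le\frac{C(1-Z'/Z)}{\lambda^2\eta^2},\tag{19}$$

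which proves Theorem 3. For $f=1$ take a single square, so that $Z'=Z=1$ and $h_1=1/p$. This gives the error term in Theorem 1(a). Under the hypothesis of Theorem 4 it also gives

$$\sum_j\rho_j^2=O(p),\tag{20}$$

which proves Theorem 4(a). ∎

**Proof of Theorem 1(b) and (c).** Fix a small $\eta$, and let $n_k$ be the number of units with $x_j\in D_k$ and $\rho_j<\eta$. By (19), $\sum n_k\ge(1-\eta)n$ for a fine enough partition and large $p$.

The cells of these units have diameter $O(h_k)$, area $h_k^2(1+O(\eta))$ and second moment $h_k^4(\gamma+O(\eta))$. They are disjoint, so

$$\limsup n_k/n\le(1+C\eta)\,Z^{-1}\int_{D_k}\sqrt f .$$

Together with $\sum n_k\ge(1-\eta)n$, this proves (c). Adding up the second moments gives $\liminf nV_0\ge\gamma Z^2$.

For the reverse inequality, assign each $\omega$ to a unit $j(\omega)$ which minimizes $P_j(\omega)$. Then $H_\sigma=U_0+\varepsilon U_1$, where

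$$U_0=\int|\omega-x_{j(\omega)}|^2d\mu\ \ge V_0$$

and $U_1\ge0$ is the contribution of the neighbors. With the same assignment, $U_0+\varepsilon'U_1$ is an upper bound for the energy $H$ at any other strength $\varepsilon'$.

Let $(a_0,a_1)$ be a limit point of $n(U_0,U_1)/Z^2$. By (a), the line $a_0+\varepsilon'a_1$ lies above the smooth function $\varepsilon'\mapsto\Sigma q$ on $(0,\varepsilon_0)$ and touches it at $\varepsilon$. By (3), so does the line $(1+(4+4\kappa)\varepsilon')\gamma+\varepsilon'\bar S$, with $\gamma$ and $\bar S$ held at their values for $\varepsilon$. Both lines are the tangent, so $a_0=\gamma$. Finally, $\gamma>g$ by (2). ∎

**Proof of Corollary 2.** For $0<t<t_0$, take $\kappa=1$ and the corresponding $\varepsilon$. Then

$$V_\sigma=(1-\varepsilon)V_0+\varepsilon V_8,\qquad\Sigma q=(1-\varepsilon)\gamma+\varepsilon(9\gamma+\bar S).$$

Theorem 1(a) gives the lower bound $(9\gamma+\bar S)Z^2$, also along subsequences. The case $t=0$ follows by letting $t\downarrow0$.

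Lemma 6 with $u=u(t)$, on slowly refined partitions, gives a sequence which attains the bound. With $u=0$ it gives the constant $9/6+12=27/2$.

For the last assertion, fix $t_1\in(0,t_0)$ at which $9\gamma+\bar S>27/2$. An asymptotic minimizer of $V_8$ must then have $\liminf nV_0\ge\gamma(t_1)Z^2$. ∎

**Proof of Theorem 4(b).** The set $\mathcal A(u(t))$ is the union of four disjoint *wells* $\mathcal A_k=SO(2)A^{(k)}$. They are distinguished by the signs of the determinant and of the scalar product of the columns. We show that an untorn minimizer would have a limit too rigid to fill the square. A similar passage from discrete energies to laminates is made in [15].

We use three facts.

(i) *Truncation* ([11], Proposition A.1). Given $\Lambda>0$, a $W^{1,1}$ map $\xi$ on the square agrees with a $C\Lambda$-Lipschitz map outside a set of area at most $C\Lambda^{-1}\int_{|\nabla\xi|>\Lambda}|\nabla\xi|$.

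(ii) *Closure.* Let equi-Lipschitz maps $\xi_p$ converge uniformly to $\xi$, and let sets $E_p$ converge in measure to $E$. If $\operatorname{dist}(\nabla\xi_p,\mathcal A_k)\mathbf 1_{E_p}\to0$ in measure, then $\nabla\xi\in\mathcal A_k$ a.e. on $E$. Indeed, on $E$ the matrix $\nabla\xi\,(A^{(k)})^{-1}$ lies in the linear span of $SO(2)$, and it has determinant 1 by the weak continuity of Jacobians.

(iii) *Two-well rigidity* (Dolzmann and Müller [6]). Let a Lipschitz map of a planar domain have its gradient a.e. in $SO(2)A\cup SO(2)A'$, with $\det A,\det A'>0$. Assume that the two phases have finite perimeter. Then the map is locally a simple laminate. The interfaces are segments which reach the boundary and do not meet inside the domain, and the map is affine between them.

Suppose that (b) fails. Then there are $p\to\infty$, numbers $c_p\to0$, and weight vectors satisfying the hypothesis of the theorem, with fewer than $c_pp$ side links of length at least $c_p$.

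*Passing to the limit.* Fix a small $\eta_0$. Call a unit $j$ *sound* if $\rho_j<\eta_0$, and let $A_j$ be its matrix. Two sound side neighbors satisfy $|A_i-A_j|\le C\eta_0$, so their matrices lie in the same well. Give each elementary square the status and the well of its lower left corner. By (20), only $O(p)$ squares are unsound. After rescaling the grid to $[0,1]^2$, the union of the squares of each well therefore has bounded perimeter.

Project the weights onto $[-1,2]^2$. This lengthens no link, and it moves neither the sound units nor their neighbors. Let $\xi_p:[0,1]^2\to\mathbb R^2$ be the piecewise affine interpolation of the result.

On a sound square, $|\nabla\xi_p-A_j|\le C(\rho_j+1/p)$. The integral of $|\nabla\xi_p|$ over the unsound squares is at most $C/p$ times the total length of their links, hence it is $O(c_p)$. By (i), we may make the $\xi_p$ equi-Lipschitz by changing them on sets of vanishing area.

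Along a subsequence, the maps converge uniformly to some $\xi$. The four unions of squares converge to a partition $E_1,\dots,E_4$ into sets of finite perimeter. By (20) and (ii), $\nabla\xi\in\mathcal A_k$ a.e. on $E_k$. By Theorem 1(c), $\xi$ carries Lebesgue measure on $[0,1]^2$ to itself. In particular $\xi([0,1]^2)=[0,1]^2$.

*The limit has no fold.* Suppose that $\det\nabla\xi$ takes both signs on sets of positive area. By the structure theorem for partitions of finite perimeter ([1], Section 4.4), there is an interior point $y_0$ at which two phases of opposite determinants blow up to complementary half-planes.

Along a sequence $r\to0$, the maps $\xi^r(y)=(\xi(y_0+ry)-\xi(y_0))/r$ converge locally uniformly to some $\xi^0$. By (ii), the gradient of $\xi^0$ lies in a single well on each half-plane. By Liouville's theorem, $\xi^0$ is affine on each of them.

The two affine maps preserve area, agree on the common line, and have opposite orientations. So they map the two half-planes onto the same half-plane. For a continuous $\varphi\ge0$ with compact support there, $\int\varphi\circ\xi^0=2\int\varphi$. But $\int\varphi\circ\xi^r\le\int\varphi$ for every $r$, which contradicts Fatou's lemma. After a reflection we may thus assume that $\det\nabla\xi=1$ a.e.

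*The limit cannot fill the square.* Now (iii) applies. The quadratic forms $|Ae|^2$ of the two remaining wells agree only on the coordinate axes. So every interface is horizontal or vertical. The interfaces cross the square and do not meet, so they are all parallel, say horizontal. By continuity, $\partial_1\xi$ is a constant vector $a$, and $|a|^2=(1-u(t)^2)^{-1/2}>1$.

Thus $[0,1]^2=\xi([0,1]^2)$ is a union of translates of the segment $[0,a]$. As $|a|>1$, neither coordinate of $a$ vanishes. If they have the same sign, no such segment inside the square contains $(1,0)$. If they have opposite signs, none contains $(0,0)$. This is a contradiction. ∎

## 6 Conclusion

For weak links on a planar square grid, minimizing $V_\sigma$ forces topology preservation at almost every unit. Both the minimum and its cost in quantization have closed forms. Global organization does not follow, since for uniform stimuli the large minimizers are torn.

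The constant $\varepsilon_0$ comes from a compactness argument and is not explicit. The best lattice in (3) becomes square at $t=1$, that is at $\varepsilon=1/64$ for 8 neighbors and $\varepsilon=1/20$ for 4 neighbors. There $\gamma(1)/g-1\approx0.039$, which is the defect found in [9]. We conjecture that Theorem 1 holds for all $0<t\le1$. The exact minimum of $V_8$, and the corresponding questions for the equilibria of Kohonen's original algorithm, are not settled here.
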